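\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\BMO}{\mathbb{H}^2_{\mathrm{BMO}}}
\newcommand{\Sinf}{\mathbb{S}^\infty}
\newcommand{\hg}{\widehat{\gamma}}

\title{A short proof of mean-field equilibrium price formation\\ with exponential utility and small liabilities}
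\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the two main theorems of Fujii \& Sekine on price formation among investors with exponential utility. The first says that their mean-field backward stochastic differential equation (BSDE) has a solution, unique in a specified ball, when the terminal liability is small in the supremum norm. We deduce it from one bound on a conditional variance, under a slightly weaker smallness condition. The second says that any bounded solution clears the market in the large population limit, when the agents are copies of one another and independent given the common noise. We prove it without any existence, uniqueness or comparison theorem for the BSDE of an individual agent. The tools are It\^o calculus, martingale representation and Banach's fixed point theorem.
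\end{abstract}

\section{Introduction}

A theory of equilibrium prices has to explain which risk premium makes the optimal positions of the investors add up to the available supply. For investors with exponential utility and unhedgeable liabilities, this question leads to a coupled system of backward stochastic differential equations (BSDEs) of quadratic growth. Kardaras, Xing \& \v{Z}itkovi\'c~\cite{KXZ} solve such a system for finitely many agents under a smallness condition. Fujii \& Sekine~\cite{FS} consider an infinite population in which every agent has a private source of noise; see also the later account in~\cite{Sekine}. By the martingale method of Hu, Imkeller \& M\"uller~\cite{HIM}, they reach a single BSDE for a pair $(Y,Z)$, whose driver is quadratic in $Z$ and in its conditional mean given the common noise. Their two main results are the following.
\begin{itemize}
\item[(A)] If the liability $F$ satisfies $\|F\|_\infty<1/(48C_\gamma)$, where $C_\gamma$ is a local Lipschitz constant of the driver, there is exactly one solution for which the supremum norm of $Y$ and the BMO norm of $Z$ are at most $2\|F\|_\infty$ \cite[Theorem 4.1]{FS}.
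\item[(B)] If the agents are conditionally independent copies of one another, every bounded solution defines a risk premium under which the average optimal position of $N$ agents has mean square $O(1/N)$ \cite[Theorem 5.1]{FS}.
\end{itemize}

Results of type (A) go back to Tevzadze~\cite{Tevzadze}, who obtains a contraction by applying It\^o's formula to $|Y|^2$ and estimating $Y$ and $Z$ together. Hao, Wen \& Xiong~\cite{HWX} carry this over to drivers containing unconditional means. Frei~\cite{Frei} and Kramkov \& Pulido~\cite{KP1,KP2} treat systems without a mean-field term whose terminal value is small in BMO. More recently, Horst, Schmidek \& Zhang~\cite{HSZ} obtain a contraction that is uniform in the number of agents and pass to the limit. Zhang~\cite{Zhang} studies models without common noise under conditions on Malliavin derivatives.

The proof of (A) in \cite{FS} follows Tevzadze and goes through the joint estimate three times: to define the solution map, to find an invariant ball, and to get a contraction. The proof of (B) needs considerably more. It first solves the BSDE of one agent for an arbitrary risk premium in BMO. This takes Kobylanski's existence and comparison theorems~\cite{Kobylanski}, a truncation, weak compactness, a monotone stability argument, changes of measure and the reverse H\"older inequality. The Yamada--Watanabe theorem is then used to identify the solutions of different agents.

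In this paper, we prove (A) and (B) without these steps. For (A), we use that the BMO norm of an integrand is a supremum of conditional standard deviations. A second moment computation then gives one linear inequality, in which $Y$ does not appear, and the solution map, the invariant ball and the contraction all follow from it. The constant $48$ improves to $36$. For (B), we use that an agent has to respond only to the equilibrium risk premium, and that for this premium the mean-field solution already solves her BSDE. A direct verification shows that her optimal \emph{strategy} is unique. The other agents face copies of her problem, so they use copies of her strategy. Well-posedness of the individual BSDE for a general risk premium is thus never needed, and we do not reprove it. Remark~\ref{rem-copies} explains why the hypothesis on the agents in \cite{FS} has to be read as in (B).

The closest antecedent of our proof of (A) is the work of Kramkov \& Pulido, who also take a fixed point in the integrand alone. Their estimate \cite[Lemma 3.1]{KP2} passes through the equivalence of the $\mathrm{BMO}_1$ and $\mathrm{BMO}_2$ norms, a consequence of the John--Nirenberg inequality. We replace it by the simplest case of the classical energy inequality (see Kazamaki~\cite{Kazamaki}), which takes one line and supplies the explicit constant that (A) calls for. The verification argument is that of \cite{HIM}, also used in \cite{FS}. Lemma~\ref{lem-D} is due to Kazamaki, and the first inequality of Lemma~\ref{lem-driver} appears in \cite{FS}. All of these are proved below. Our contribution is to show that they suffice.

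Section~\ref{sec-not} fixes the notation and Section~\ref{sec-agent} contains the verification. We prove (A) in Section~\ref{sec-mf} and (B) in Section~\ref{sec-clear}, and close with a discussion in Section~\ref{sec-concl}. The appendix, which is not used for (A) or (B), adds an a priori bound and shows that the solution in (A) is the only bounded one.

\section{Notations}\label{sec-not}

Fix a horizon $T>0$. All probability spaces are completed and all filtrations are augmented in the usual way.
\begin{itemize}
\item $(\Omega^0,\cF^0,\Prb^0)$ carries the common noise, a $d_0$-dimensional Brownian motion $W^0$. It generates $\FF^0=(\cF^0_t)$, and $\cF^0=\cF^0_T$.
\item $(\Omega^1,\cF^1,\Prb^1)$ carries a $d$-dimensional Brownian motion $W^1$ and an independent pair $(\xi,\gamma)$ known at time $0$. They generate $\FF^1=(\cF^1_t)$, and $\cF^1=\cF^1_T$.
\item We work on the product $\Omega^{0,1}=\Omega^0\times\Omega^1$, with the product measure $\Prb$ and the product filtration $(\cF^{0,1}_t)$. Processes are progressively measurable. We put $W=(W^0,W^1)$ and write integrands as row vectors $z=(z^0,z^1)$.
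\item $\E_t:=\E[\,\cdot\,|\cF^{0,1}_t]$, and $\Eb:=\E[\,\cdot\,|\cF^0]$ is integration over $\omega^1$. For a process $z$, we take an $\FF^0$-progressive version of $\Eb[z]$.
\end{itemize}

We use the following spaces and norms.
\begin{itemize}
\item $\Sinf$ is the space of bounded continuous adapted processes, with the supremum norm.
\item $\HH$ is the space of processes with $\E\int_0^T|z_s|^2ds<\infty$. By martingale representation, each $X\in L^2(\cF^{0,1}_T)$ has a unique integrand $\cI(X)\in\HH$ such that
\[
X=\E_0[X]+\int_0^T\cI(X)_s\,dW_s .
\]
The map $\cI$ is linear.
\item For a real process $g$ and a vector process $z$, we set
\[
\|g\|_*:=\sup_{t\le T}\Bigl\|\E_t\int_t^T|g_s|\,ds\Bigr\|_\infty,\qquad
\|z\|:=\bigl\||z|^2\bigr\|_*^{1/2},\qquad
\BMO:=\{z:\|z\|<\infty\}.
\]
By the conditional Cauchy--Schwarz inequality, $\bigl\||z||z'|\bigr\|_*\le\|z\|\|z'\|$.
\end{itemize}
When $\|g\|_*<\infty$, the process $\E_t\int_t^T|g_s|ds$ has a continuous version, so its bound holds at stopping times too. Hence $\|\cdot\|$ is the usual BMO norm. It is complete: a Cauchy sequence converges in $\HH$, and then in $\|\cdot\|$ by the conditional Fatou lemma. A \emph{bounded solution} of a BSDE means a solution $(Y,Z)\in\Sinf\times\BMO$. A process is of \emph{class D} if its values at stopping times form a uniformly integrable family.

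\section{Exponential utility optimization for one agent}\label{sec-agent}

\subsection{The market and the agent}

The model is that of \cite{FS}, with $n$ stocks and zero interest rate.

\begin{assumption}\label{ass-model}
{\rm(i)} The volatility $\sigma$ is $\FF^0$-progressive with values in $\mathbb{R}^{n\times d_0}$, and $\underline\lambda I_n\le\sigma\sigma^\top\le\overline\lambda I_n$ for positive constants $\underline\lambda,\overline\lambda$.\\
{\rm(ii)} The initial wealth $\xi$ is bounded, and the risk aversion satisfies $\underline\gamma\le\gamma\le\overline\gamma$ for positive constants $\underline\gamma,\overline\gamma$.\\
{\rm(iii)} The liability $F$ is bounded and $\cF^{0,1}_T$-measurable.
\end{assumption}

Let $L_t$ be the row space of $\sigma_t$. We write $z^0=z^{0\parallel}+z^{0\perp}$, where $z^{0\parallel}_t$ is the orthogonal projection of $z^0_t$ on $L_t$. This projection depends only on $(t,\omega^0)$, so it commutes with $\Eb$. A \emph{risk-premium process} is an $\FF^0$-progressive $\theta\in\BMO$ with $\theta_t^\top\in L_t$. It determines the prices by
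\[
dS_t=\mathrm{diag}(S_t)\,\sigma_t(dW^0_t+\theta_t\,dt).
\]
A vector $\pi_t\in\mathbb{R}^n$ of invested amounts is equivalently described by $p_t=\pi_t^\top\sigma_t\in L_t$, since $\pi=(\sigma\sigma^\top)^{-1}\sigma p^\top$. The wealth and the utility of the agent are
\[
\cW^p_t:=\xi+\int_0^tp_s(dW^0_s+\theta_s\,ds),\qquad U(p):=-\E\bigl[e^{\gamma(F-\cW^p_T)}\bigr].
\]

\begin{definition}
A strategy $p$ with $p_t\in L_t$ is admissible if $p\in\HH$ and $e^{-\gamma\cW^p}$ is of class D. It is optimal if it maximizes $U$ among the admissible strategies.
\end{definition}

\subsection{Verification of the optimal strategy}

\begin{lemma}\label{lem-D}
If $q\in\BMO$, then $\cE_t:=\exp\bigl(\int_0^tq_s\,dW_s-\frac12\int_0^t|q_s|^2ds\bigr)$ is of class D.
\end{lemma}
\begin{proof}
As $\cE$ is a positive local martingale, $\cE_T$ is integrable. For a stopping time $\tau$, Jensen's inequality gives $\E_\tau[\cE_T]\ge\exp(\E_\tau[\log\cE_T])\ge e^{-\|q\|^2/2}\cE_\tau$. The variables $\E_\tau[\cE_T]$ are uniformly integrable.
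\end{proof}

\begin{theorem}\label{th-verif}
Let Assumption~\ref{ass-model} hold and let $\theta$ be a risk-premium process. Suppose that $(Y,Z)$ is a bounded solution of
\begin{equation}\label{eq-agent}
Y_t=F+\int_t^T\frac\gamma2\bigl(|Z_s|^2-|p^*_s|^2\bigr)ds-\int_t^TZ_s\,dW_s,
\qquad p^*:=Z^{0\parallel}+\frac{\theta^\top}{\gamma}.
\end{equation}
Then $p^*$ is optimal, and every optimal strategy equals $p^*$, $dt\otimes\Prb$-a.e.
\end{theorem}
\begin{proof}
For $p\in\HH$ with $p_t\in L_t$, put $M^p:=e^{\gamma(Y-\cW^p)}$ and $q^p:=\gamma(Z^0-p,Z^1)$. Since $Y$ is bounded, $p$ is admissible exactly when $M^p$ is of class D. The initial value $M_0$ is bounded and does not depend on $p$. It\^o's formula and the identity
\[
\tfrac12|q^p|^2-\gamma p\theta-\tfrac{\gamma^2}2\bigl(|Z|^2-|p^*|^2\bigr)=\tfrac{\gamma^2}2|p-p^*|^2
\]
give
\[
dM^p_t=M^p_t\Bigl(\frac{\gamma^2}2|p_t-p^*_t|^2dt+q^p_t\,dW_t\Bigr).
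\]
Both $p^*$ and $q^{p^*}$ lie in $\BMO$, so $p^*$ is admissible by Lemma~\ref{lem-D}. For any admissible $p$, take expectations along a localizing sequence. Passing to the limit by the class D property and monotone convergence, we get
\[
-U(p)=\E[M^p_T]=\E[M_0]+\E\int_0^T\frac{\gamma^2}2M^p_t\,|p_t-p^*_t|^2dt .
\]
The last term is nonnegative and vanishes exactly when $p=p^*$ a.e.
\end{proof}

\section{The mean-field equilibrium}\label{sec-mf}

\subsection{Derivation of the mean-field BSDE}

Put $\hg:=1/\E[1/\gamma]$. The mean position in \eqref{eq-agent} is $\Eb[p^*]=\Eb[Z^{0\parallel}]+\theta^\top/\hg$. Therefore
\begin{equation}\label{eq-theta}
\Eb[p^*]=0\quad\Longleftrightarrow\quad\theta=\theta^{\rm mfg}:=-\hg\,\Eb[Z^{0\parallel}]^\top .
\end{equation}
With this choice of $\theta$, equation \eqref{eq-agent} becomes the mean-field BSDE of \cite{FS}:
\begin{gather}
Y_t=F+\int_t^Tf(Z)_s\,ds-\int_t^TZ_s\,dW_s,\qquad t\in[0,T],\label{eq-mf}\\
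f(z):=\hg\,z^{0\parallel}\Eb[z^{0\parallel}]^\top-\frac{\hg^2}{2\gamma}\bigl|\Eb[z^{0\parallel}]\bigr|^2+\frac\gamma2\bigl|(z^{0\perp},z^1)\bigr|^2.\nonumber
\end{gather}
Write $\rho(z):=|z^0|+|z^1|+|\Eb[z^0]|$. As in \cite{FS}, $C_\gamma$ denotes any positive constant such that
\begin{equation}\label{eq-C}
|f(z)-f(z')|\le C_\gamma\bigl(\rho(z)+\rho(z')\bigr)\rho(z-z'),\qquad z,z'\in\HH .
\end{equation}
Each of the three terms of $f$ is a coefficient times a product of two linear functions of $z$, both bounded by $\rho(z)$. Hence $C_\gamma=\hg+\hg^2/(2\underline\gamma)+\overline\gamma/2$ is one possible choice.

\subsection{Existence for small liabilities}

The whole argument rests on the following linear estimate.

\begin{lemma}\label{lem-var}
If $X$ is bounded and $\cF^{0,1}_T$-measurable and $\|g\|_*<\infty$, then $X+\int_0^Tg_s\,ds\in L^2$ and
\[
\Bigl\|\cI\Bigl(X+\int_0^Tg_s\,ds\Bigr)\Bigr\|\le\|X\|_\infty+\sqrt2\,\|g\|_* .
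\]
\end{lemma}
\begin{proof}
By Fubini's theorem and the tower property,
\[
\E_t\Bigl[\Bigl(\int_t^T|g_s|\,ds\Bigr)^2\Bigr]=2\,\E_t\int_t^T|g_s|\,\E_s\Bigl[\int_s^T|g_r|\,dr\Bigr]ds\le2\|g\|_*^2 .
\]
The case $t=0$ gives the square integrability. Let $Z$ be the integrand in question, fix $t$, and put $V:=X+\int_t^Tg_s\,ds$. Since $\int_0^tg_s\,ds$ is known at time $t$, we have $\int_t^TZ_s\,dW_s=V-\E_t[V]$. The It\^o isometry and Minkowski's inequality yield
\[
\E_t\int_t^T|Z_s|^2ds=\E_t\bigl[(V-\E_t[V])^2\bigr]\le\E_t[V^2]\le\bigl(\|X\|_\infty+\sqrt2\,\|g\|_*\bigr)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-driver}
Let Assumption~\ref{ass-model} hold and put $c:=6C_\gamma$. For $z,z'\in\BMO$, we have $\|\Eb[z]\|\le\|z\|$ and
\begin{equation}\label{eq-lip}
\|f(z)-f(z')\|_*\le c\,(\|z\|+\|z'\|)\,\|z-z'\| .
\end{equation}
\end{lemma}
\begin{proof}
Since $\cF^0$ and $\cF^1$ are independent, $\E_t\Eb=\E[\,\cdot\,|\cF^0_t]$. By Jensen's inequality,
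\[
\E_t\int_t^T|\Eb[z_s]|^2ds\le\E_t\Eb\int_t^T|z_s|^2ds=\E\Bigl[\E_t\int_t^T|z_s|^2ds\Bigm|\cF^0_t\Bigr]\le\|z\|^2 .
\]
Consequently $\|\rho(z)\|\le(\sqrt2+1)\|z\|$. Now \eqref{eq-lip} follows from \eqref{eq-C}, the Cauchy--Schwarz inequality and $(\sqrt2+1)^2<6$.
\end{proof}

We can now prove the first main result, which contains (A).

\begin{theorem}\label{th-exist}
Let Assumption~\ref{ass-model} hold. Suppose that
\[
\|F\|_\infty\le\frac1{36\,C_\gamma},
\]
and put $R:=2\|F\|_\infty$. Then \eqref{eq-mf} has exactly one solution $(Y,Z)$ with $\|Z\|\le R$, and this solution satisfies $\|Y\|_{\Sinf}\le R$.
\end{theorem}
\begin{proof}
The hypothesis says that $cR\le1/3$. For $\|z\|,\|z'\|\le R$, inequality \eqref{eq-lip} and $f(0)=0$ give $\|f(z)\|_*\le R/3$ and $\|f(z)-f(z')\|_*\le\frac23\|z-z'\|$. By Lemma~\ref{lem-var}, the map $\Gamma(z):=\cI\bigl(F+\int_0^Tf(z)_s\,ds\bigr)$ is defined on this ball and satisfies
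\[
\|\Gamma(z)\|\le\Bigl(\frac12+\frac{\sqrt2}3\Bigr)R\le R,\qquad
\|\Gamma(z)-\Gamma(z')\|\le\frac{2\sqrt2}3\,\|z-z'\| .
\]
As $2\sqrt2<3$, it has a unique fixed point in the ball. By the definition of $\cI$, a pair $(Y,Z)$ with $\|Z\|\le R$ solves \eqref{eq-mf} if and only if $Z=\Gamma(Z)$ and $Y$ is the continuous version of $\E_t\bigl[F+\int_t^Tf(Z)_s\,ds\bigr]$. This proves existence and uniqueness, and also gives $|Y|\le R/2+R/3\le R$.
\end{proof}

\subsection{Existence for an additive terminal structure}

The form of the driver in \eqref{eq-agent} also gives a quick check of the explicit solution in \cite[Theorem~4.2]{FS}, for which no smallness is required.

\begin{theorem}\label{th-add}
Let Assumption~\ref{ass-model} hold, and suppose that $\gamma F=G^0+G^1$ with $G^j$ bounded and $\cF^j$-measurable. Then \eqref{eq-mf} has a bounded solution.
\end{theorem}
\begin{proof}
For $j=0,1$, the bounded process $y^j_t:=\log\E[e^{G^j}|\cF^j_t]$ satisfies $dy^j=-\frac12|z^j|^2dt+z^jdW^j$ with an $\FF^j$-progressive $z^j\in\HH$. Conditioning gives $\|z^j\|^2\le4\|G^j\|_\infty$. Put $Y:=(y^0+y^1)/\gamma$ and $Z:=(z^0,z^1)/\gamma$. Then $\theta^{\rm mfg}=-(z^{0\parallel})^\top$, so $p^*=0$ and $f(Z)=\frac\gamma2|Z|^2$. Thus $(Y,Z)$ solves \eqref{eq-mf}.
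\end{proof}

\section{Market clearing for a large population}\label{sec-clear}

Let $(\Omega^i,\cF^i,\Prb^i;\FF^i)$, $i\ge1$, be copies of the private space. In this section, $\E$ is the expectation on the product $\Omega^0\times\prod_{i\ge1}\Omega^i$.

\begin{assumption}\label{ass-copies}
The data of agent $i$ are copies of those of Section~\ref{sec-agent}:
\[
(\xi^i,\gamma^i,W^i,F^i)(\omega)=(\xi,\gamma,W^1,F)(\omega^0,\omega^i).
\]
She solves the problem of that section with these data, in the filtration generated by $\FF^0$ and $\FF^i$.
\end{assumption}

The second main result is (B). It involves no smallness condition.

\begin{theorem}\label{th-clear}
Let Assumptions~\ref{ass-model} and~\ref{ass-copies} hold, and let $(Y,Z)$ be any bounded solution of \eqref{eq-mf}. Then $\theta^{\rm mfg}$ in \eqref{eq-theta} is a risk-premium process, and under it each agent has a unique optimal strategy $\pi^{i,*}$. For every $N\ge1$,
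\[
\E\int_0^T\Bigl|\frac1N\sum_{i=1}^N\pi^{i,*}_t\Bigr|^2dt=\frac CN,\qquad
C:=\E\int_0^T|\pi^{1,*}_t|^2dt\le\frac1{\underline\lambda}\Bigl(1+\frac{\hg}{\underline\gamma}\Bigr)^2\|Z\|^2 .
\]
\end{theorem}
\begin{proof}
The process $(\theta^{\rm mfg})^\top$ is $\FF^0$-progressive and lies in $L_t$, and $\|\theta^{\rm mfg}\|\le\hg\|Z\|$ by Lemma~\ref{lem-driver}. For this risk premium, $(Y,Z)$ solves \eqref{eq-agent}. By Theorem~\ref{th-verif}, the unique optimal strategy of agent $1$ is $\pi^*=(\sigma\sigma^\top)^{-1}\sigma(p^*)^\top$. The bound on $C$ follows from $\underline\lambda|\pi^*|^2\le|p^*|^2$.

The market depends on $\omega^0$ alone, so the problem of agent $i$ is that of agent $1$ with $\omega^1$ renamed $\omega^i$. Her unique optimal strategy is therefore $\pi^{i,*}(\omega)=\pi^*(\omega^0,\omega^i)$. For almost every $(t,\omega^0)$, the vectors $\pi^{i,*}_t$ are thus independent, identically distributed and square integrable, and they have mean zero by \eqref{eq-theta}. Their average has second moment $\Eb[|\pi^*_t|^2]/N$. It remains to integrate over $(t,\omega^0)$.
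\end{proof}

\begin{remark}\label{rem-copies}
Assumption 4.1 of \cite{FS} describes the liabilities as conditionally i.i.d.\ given $\cF^0$. The proof of Theorem 5.1 there applies one solution map to all agents, which requires the joint law of $(W^0,\xi^i,\gamma^i,W^i,F^i)$ to be the same for all $i$. Since $F^i$ is a function of the other four entries, this amounts to Assumption~\ref{ass-copies}.

A condition on the conditional laws of the $F^i$ alone would not suffice. Take $n=d_0=d=1$ and $\sigma=\gamma^i=1$, and let the $\xi^i$ be fair signs. Put
\[
H:=\mathbf 1_{\{W^0_{T/2}>0\}}=\tfrac12+\int_0^T\eta_s\,dW^0_s,\qquad \varepsilon^i:=\mathrm{sign}(W^i_T-W^i_{T/2}).
\]
The liabilities $F^1=\xi^1H$ and $F^i=\varepsilon^iH$, $i\ge2$, are conditionally i.i.d. The process $\xi^1\E[H|\cF^0_t]$ solves \eqref{eq-mf} for $F^1$, with $\theta^{\rm mfg}=0$. For $i\ge2$ and $\theta=0$, the process $\E[H|\cF^0_t]\log\E[e^{\varepsilon^i}|\cF^i_t]$ gives a bounded solution of \eqref{eq-agent}, as one checks separately before and after $T/2$. All these agents hold the same nonzero position $(\log\cosh1)\,\eta$, so the market does not clear.
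\end{remark}

\section{Conclusion and discussions}\label{sec-concl}

We have derived the existence theorem of Fujii \& Sekine for small liabilities from a bound on a conditional variance, and their market-clearing theorem from the verification argument for a single agent. The proof of Theorem~\ref{th-exist} uses only $f(0)=0$, inequality \eqref{eq-lip} with some constant $c$, and $6c\|F\|_\infty\le1$. It therefore applies unchanged to other drivers with these properties, one of which appears in the appendix. Existence for an arbitrary bounded liability is not addressed here.

\appendix
\section{Appendix: uniqueness among all bounded solutions}

The lack of an a priori bound on $Y$ is pointed out in \cite[Section 4.2]{FS}. We supply one as a complement. For finitely many agents, global uniqueness under a smallness condition is proved in \cite{KXZ}. Averaging the drivers and taking differences between agents are devices used for finite systems by Xing \& \v{Z}itkovi\'c~\cite{XZ}.

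\begin{proposition}\label{prop-unique}
Let Assumption~\ref{ass-model} hold and put $K:=\|\gamma F\|_\infty$. Every bounded solution of \eqref{eq-mf} satisfies $-3K\le\gamma Y\le K$. If $K\le1/16$, there is exactly one bounded solution.
\end{proposition}
\begin{proof}
Put $w:=\hg/\gamma$, so that $\Eb[w]=1$. In the variables $(y,z):=(\gamma Y,\gamma Z)$, equation \eqref{eq-mf} has terminal value $\gamma F$ and driver
\[
h(z)=z^{0\parallel}m^\top-\tfrac12|m|^2+\tfrac12|(z^{0\perp},z^1)|^2=\tfrac12|z|^2-\tfrac12|z^{0\parallel}-m|^2,\qquad m:=\Eb[wz^{0\parallel}].
\]
Consider a bounded solution. Since $h(z)\le\frac12|z|^2$, the process $e^y$ is a bounded submartingale, and so $y\le K$. Since $\Eb[wh(z)]\ge\frac12|m|^2\ge0$, multiplying the equation by $w$ and conditioning on $\cF^0_t$ gives $\Eb[wy_t]\ge-K$.

On $\Omega^0\times\Omega^1\times\Omega^2$, let $(\tilde y,\tilde z)$ be the copy of $(y,z)$ that uses $\omega^2$, and put $B:=(W^0,W^1,W^2)$. Then $d(y-\tilde y)=v\,(dB-q^\top dt)$, where
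\[
v:=(z^0-\tilde z^0,\ z^1,\ -\tilde z^1),\qquad
q:=\bigl(m+\tfrac12(z^{0\perp}+\tilde z^{0\perp}),\ \tfrac12z^1,\ \tfrac12\tilde z^1\bigr).
\]
Adjoining an independent factor does not change a BMO norm, so $q\in\BMO$. Let $\cE$ be the stochastic exponential of $\int q\,dB$. The local martingales $\cE$ and $\cE(y-\tilde y)$ are of class D by Lemma~\ref{lem-D}, hence martingales, and so $|y-\tilde y|\le2K$. Integrating $y_t\ge\tilde y_t-2K$ against $w(\omega^2)\Prb^2(d\omega^2)$ gives $y_t\ge-3K$.

Now let $K\le1/16$. For any $z\in\BMO$ we have $|m|^2\le\Eb[w|z|^2]$. As $w$ is known at time $0$ and $\Eb[w]=1$, the computation in Lemma~\ref{lem-driver} gives $\|m\|\le\|z\|$. The first expression for $h$ then shows that $h$ satisfies \eqref{eq-lip} with $c=1+\frac12+\frac12=2$. Since $6cK\le1$, the proof of Theorem~\ref{th-exist} gives exactly one solution with $\|z\|\le2K$, and it is bounded. For any bounded solution, It\^o's formula for $y^2$ gives
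\[
\|z\|^2\le K^2+2\|y\|_{\Sinf}\|h(z)\|_*\le K^2+12K\|z\|^2\le K^2+\tfrac34\|z\|^2 .
\]
Hence $\|z\|\le2K$, which proves uniqueness.
\end{proof}

Taking $z^0=0$, $|z^1|=1$ and $z'=0$ in \eqref{eq-C} shows that $\gamma\le2C_\gamma$. The hypothesis of Theorem~\ref{th-exist} therefore implies $K\le1/18$, and the solution found there is the only bounded one.

\end{document}
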